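# Can multiplicative censoring make deconvolution easier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an i.i.d. sample of $Z=XU+V$ with independent nonnegative components. The density $f$ of $X$ is unknown, the law of $V$ is known, and $U$ is either $\beta(1,k)$ with $k\ge1$ (multiplicative censoring) or equal to $1$ (order $k=0$). Let $s/(s+d_k)$ be the minimax exponent of the $\mathbb L^2$-risk on a Sobolev-Laguerre ball of index $s$. Censoring never helps when $V$ is self-decomposable, but we show that it can help for other noises. For every $s>1$ and $k\geq 1$, we construct noise densities with $d_k<d_0$, some of which satisfy the usual assumptions of Laguerre deconvolution. For $s>1$ and every noise law, we prove $d_k\le d_0+C$ and $d_0\le\frac{s+2}{s+1}d_k+C$, where $C$ depends only on $s$ and $k$. The factor $\frac{s+2}{s+1}$ is optimal. For $s\le1$ the gain is unlimited: one noise density gives polynomial rates for all $k\ge1$ and at best a logarithmic rate for $k=0$.

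## 1. Introduction

Let $Z_1,\dots,Z_n$ be observed in the model
$$Z_i=Y_i+V_i,\qquad Y_i=X_iU_i,\qquad i=1,\dots,n,\tag{1}$$
where all the $X_i,U_i,V_i$ are independent and nonnegative. The $X_i$ have an unknown density $f$, and the $V_i$ have a known law $P_V$. For an integer $k\ge1$, the $U_i$ have the $\beta(1,k)$ density $k(1-u)^{k-1}$ on $[0,1]$. The order $k=0$ stands for $U_i=1$. The density of $Y_i$ is $T_kf$, where $T_0f=f$ and
$$T_kf(y)=k\int_y^\infty\Big(1-\frac yx\Big)^{k-1}\frac{f(x)}x\,dx,\qquad k\ge1.\tag{2}$$

When $V_i=0$ and $k=1$, this is the multiplicative censoring model of Vardi (1989). The densities (2) are $k$-monotone (Williamson (1956), Balabdaoui and Wellner (2007)). Minimax results for multiplicative errors have been obtained by Mellin transform methods (Belomestny and Goldenshluger (2020), Brenner Miguel et al. (2021)).

When $k=0$, model (1) is a deconvolution problem (Fan (1991)). It is treated on $\mathbb R^+$ with the Laguerre basis by Mabon (2017). For non-standard noises, the tails of $f$ are known to affect the rates (Belomestny and Goldenshluger (2021), Goldenshluger and Kim (2021)).

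The full model is studied by Belomestny, Comte and Genon-Catalot (2016a); see also their (2016b) paper and its correction for the case $V_i=0$. To describe their bounds, let $\mathcal F$ be the set of densities in the Sobolev-Laguerre ball $W^s(D)$ defined in Section 2, and set
$$\mathcal R_n(k)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,\qquad d_k=\inf\{d\ge0:\ \mathcal R_n(k)=O(n^{-s/(s+d)})\}\in[0,\infty].\tag{3}$$
We call $d_k$ the degree of ill-posedness. They obtain $d_k\le 2k+2r+1$ when $V$ has a density $f_V$ such that:

- **(A1)** $f_V^{(j)}(0)=0$ for $j<r-1$, $f_V^{(r-1)}(0)\ne0$, and $f_V^{(r)}$ is integrable.
- **(A2)** The Laplace transform of $f_V$ has no zero in the closed right half-plane.

In their bounds and in their simulations, censoring makes estimation harder.

In this paper, we ask whether this must be so. The factor $U_i$ acts before the additive noise, so $X_iU_i+V_i$ need not be a randomization of $X_i+V_i$. To our knowledge, the minimax risks of these experiments have not been compared for a general noise. We obtain three results, valid for every $D>0$.

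1. For $s>1$ and $k\geq 1$, there are noises for which censoring improves the minimax rate by a power of $n$, even under (A1)-(A2).
2. For $s>1$ and any noise, censoring can increase the degree of ill-posedness only by a bounded amount. It can decrease it by the fraction $1/(s+2)$ and no more, up to a bounded amount. The bounded amounts depend only on $s$ and $k$.
3. For $s\le1$, censoring can turn a logarithmic rate into a polynomial one.

The reason is that a density in $\mathcal F$ may have bumps or oscillations far from the origin. After convolution, these can hide the informative parts of the noise. A monotone density has no such features. The effect is reminiscent of dithering before quantization (Schuchman (1964)), although the channel here is additive. The noises exhibiting a gain are built for the purpose, and our estimators use the value of $s$.

Section 2 collects properties of the Laguerre basis and settles the case of self-decomposable noise. Section 3 contains the examples for $s>1$, and Section 4 the comparison for an arbitrary noise. Section 5 deals with $s\le1$. The remaining proofs are in Section 6.

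## 2. Laguerre basis and spaces

### 2.1. Laguerre basis

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R^+)$, and $\partial=d/dx$. Constants $C,c>0$ never depend on $n$, on the dimension $m$, or on $f\in\mathcal F$.

Let $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$ be the orthonormal Laguerre functions. Set $a_j(h)=\langle h,\varphi_j\rangle$, $S_m=\mathrm{span}(\varphi_0,\dots,\varphi_{m-1})$ and $\mathcal Lh=-(xh')'+xh$. We use the classical relations (Szegő (1975))
$$\begin{gathered}|\varphi_j|\le\sqrt2,\qquad \mathcal L\varphi_j=(2j+1)\varphi_j,\qquad\varphi_j'=-\varphi_j-2\sum_{i<j}\varphi_i,\\ 2x\varphi_j=-(j+1)\varphi_{j+1}+(2j+1)\varphi_j-j\varphi_{j-1},\qquad 2x\varphi_j'=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1}.\end{gathered}\tag{4}$$
They imply, for $\psi\in S_M$,
$$\|\psi'\|\le2M\|\psi\|,\qquad\|x\psi\|+\|x\psi'\|+\|x\psi''\|\le CM\|\psi\|,\qquad\|\psi\|_\infty+\|\psi\|_1\le C\sqrt M\|\psi\|.\tag{5}$$
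For the $\mathbb L^1$ bound, apply the Cauchy-Schwarz inequality with the weight $1+x/M$.

The operator $T_k$ preserves positivity and integrals. Its norm on $\mathbb L^2$ is at most $\mathbb EU^{-1/2}<\infty$. Taylor's formula with integral remainder gives, for $\psi\in S_M$ and any density $f$,
$$T_k\big[(-x)^k\psi^{(k)}/k!\big]=\psi,\qquad a_i(f)=\langle T_kf,\phi_i\rangle,\quad\text{where }\phi_i=(x^k\varphi_i)^{(k)}/k!.\tag{6}$$
From $\partial(x\partial)=(x\partial+1)\partial$ we get
$$k!\,\phi_i=\prod_{q=1}^k(x\partial+q)\varphi_i,\qquad k!\,\phi_i^{(k+1)}=[x\partial^2+(k+2)\partial]^k\varphi_i'.$$
Since $\|\varphi_i'\|^2=4i+1$, relations (4) and (5) give, for $i<m$,
$$\phi_i\in S_{m+k},\qquad\|\phi_i\|+\|\phi_i\|_\infty\le Cm^k,\qquad\|\phi_i^{(k+1)}\|^2\le Cm^{2k+1}.\tag{7}$$

Let $\hat h$ be the Laplace transform of $h$. For $|z|<1$,
$$G_h(z):=\sum_ja_j(h)z^j=\frac{\sqrt2}{1-z}\,\hat h\Big(\frac{1+z}{1-z}\Big),\qquad\text{so that}\quad G_{h*g}=\frac{1-z}{\sqrt2}\,G_hG_g.\tag{8}$$
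Moreover, $\int h=\sqrt2\,G_h(-1)$ for $h\in S_M$.

### 2.2. Sobolev-Laguerre spaces

For $s>0$, set $|h|_s^2=\sum_j j^sa_j^2(h)$ and $\|h\|_{(s)}^2=\sum_j(1+j)^s|a_j(h)|^2$. We use the same norm for the power series $G_h$. The space $W^s$ consists of the functions with finite norm (see Comte and Genon-Catalot (2015)), and $W^s(D)=\{h:|h|_s^2\le D\}$. The set $\mathcal F$ is convex and bounded in $\|\cdot\|_{(s)}$. Note that $|e^{-x}|_s=0$. We put $\omega_\alpha(x)=(1+x)^{-\alpha}$ for $x\geq 0$.

**Lemma 2.1.**

(i) *$\|(1+x)^{s/2}h\|\le C\|h\|_{(s)}$. If $s>1$, then $\|h\|_1+\|h\|_\infty+\sum_j|a_j(h)|\le C\|h\|_{(s)}$, and power series satisfy $\|AB\|_{(s)}\le C\|A\|_{(s)}\|B\|_{(s)}$.*

(ii) *Let $h$ be smooth on $[0,\infty)$ with bounded support. If $\|\mathcal L^qh\|\le AB^q$ for $q=0$ and for some integer $q\ge s/2$, then $\|h\|_{(s)}\le AB^{s/2}$. Also $\|h\|_{(1)}^2\le\int x(h'^2+h^2)$.*

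(iii) *Every real $h\in W^s$ has a majorant $\bar h\ge|h|$ with $\|\bar h\|_{(s)}=\|h\|_{(s)}$.*

(iv) *If $\alpha>(s+1)/2$, then $\omega_\alpha\in W^s$ and $T_k\omega_\alpha\ge c\,\omega_\alpha$.*

(v) *If $s>1$, $k\ge1$ and $f\in\mathcal F$, then $T_kf(y)\le C\min\{y^{-(s+1)/2},\log(e+1/y)\}$.*

Throughout, $w$ is the density proportional to $\exp(-1/(x(1-x)))$ on $(0,1)$, and $w_j(x)=2^jw(2^jx)$. As $w$ is of Gevrey class 2, $|\hat w(it)|\le Ce^{-c\sqrt{|t|}}$ for real $t$.

### 2.3. Self-decomposable noise

The noise is self-decomposable if, for each $u\in(0,1)$, it has the law of $uV+V_u$ for some $V_u$ independent of $V$. This covers $V=0$ and all Gamma laws. The following observation adapts a classical argument on location experiments (Stone (1961)).

**Proposition 2.1.** *If $V$ is self-decomposable, then $\mathcal R_n(k)\le\mathcal R_n(k+1)$ for all $n$ and all $k\ge0$.*

*Proof.* Let $U$ be of order $k$ and let $B\sim\beta(k+1,1)$ be independent of the other variables. Then $BU\sim\beta(1,k+1)$. Hence $B(XU+V)+V_B$ is an observation of order $k+1$, simulated from one of order $k$. □

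## 3. Noises for which censoring improves the rate when $s>1$

### 3.1. The noise density

Fix $s>1$ and integers $K\ge1$ and $r\ge d\ge(s+1)(s+2K+2)$. Let $\gamma_r$ be the Gamma$(r,1)$ density and let $0<b\le1$. Set
$$f_V=b_0\gamma_r+\sum_{j\ge1}b_jw_j(\cdot-x_j),\qquad b_j=b\,j^{-2}2^{-dj},\qquad x_j=2^{2j(d+s+2K+2)/(s+1)},\tag{9}$$
where $b_0=1-\sum_{j\ge1}b_j\ge1/2$. Thus we add rare, narrow and distant spikes to a Gamma density. We have $x_1\ge4$ and $x_{j+1}\ge4x_j$. Define
$$d^*=\frac{s+2}{s+1}\,d-\frac{s}{s+1}(s+2K+2)\in(d,2d).\tag{10}$$

**Remark 3.1.** If $r=d$ and $b$ is small, then (A1)-(A2) hold. Indeed, $\sum_{j\geq1}b_j\|(1+\partial)^rw_j\|_1\le Cb$, and the analogous sum with $\partial^r$ is finite. This gives (A1). It also shows that the spikes contribute at most $Cb|1+\lambda|^{-r}$ to $\hat f_V(\lambda)$ when $\operatorname{Re}\lambda\ge0$. Hence $|\hat f_V(\lambda)|\asymp|1+\lambda|^{-r}$ there, and the noise is ordinary smooth.

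### 3.2. Upper bound under censoring

Let $1\le k\le K$ and let $m$ be large. Define $J_0$ and $J$ by $\sqrt m\le2^{J_0}<2\sqrt m$ and $4(m+k)\le2^J<8(m+k)$. Set $A_j\psi(y)=\int\psi(y+v)w_j(v)\,dv$.

**Lemma 3.1.** *For $i<m$, there are $\psi_{ij}\in S_{m+k}$ with $\phi_i=\sum_{j=J_0}^JA_j\psi_{ij}$ and*
$$\sum_{i<m}\|\psi_{ij}\|^2\le C(m2^{-j})^{2k+2}+Cm^{2k+1}\mathbf 1_{j=J_0}.\tag{11}$$

We estimate $f$ from the observations that fall just after a spike:
$$\hat f_m=\sum_{i<m}\hat a_i\varphi_i,\qquad\hat a_i=\sum_{j=J_0}^J\frac1{nb_j}\sum_{t=1}^n\psi_{ij}(Z_t-x_j)\mathbf 1_{x_j\le Z_t<2x_j}.\tag{12}$$

**Proposition 3.1.** *For the noise (9), $1\le k\le K$ and $f\in\mathcal F$,*
$$\mathbb E\|\hat f_m-f\|^2\le C\,(m^{-s}+m^d/n)\log^6m.$$
*Consequently $d_k\le d$.*

### 3.3. Lower bound without censoring

**Theorem 3.1.** *For the noise (9), let $r_*=\min(r,d^*)$ and $\bar d=r_*+1-r_*/d^*$. Then $\mathcal R_n(0)\ge c\,n^{-s/(s+\bar d)}$. Consequently, for $1\le k\le K$,*
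$$d_k\le d<\bar d\le d_0.$$

With $r=d$ and $b$ small, censoring thus improves the rate under (A1)-(A2). With $r\ge d^*$, we get $d_0\ge d^*$. For example, $s=2$, $K=1$, $d=18$ and $r=20$ give
$$\mathcal R_n(1)\le Cn^{-1/10}\log^6n,\qquad\mathcal R_n(0)\ge cn^{-1/11}.$$

*Proof of Theorem 3.1.* For $m$ large, set $N=\lceil m^{1-r_*/d^*}\rceil$, $\xi=m/N$ and $\varrho=N/\xi$. Since $1/2<r_*/d^*\le1$, we have $1/m\le\varrho\le1$. Also $\varrho\xi^2=m$.

Fix an integer $L\ge d^*$ and a small $c_0>0$, and let $\delta^2=c_0^2m^{-s}/\varrho$. For $N\le i<2N$, define
$$v_i(x)=\delta\xi^{-r}w^{(L)}(\xi x-i),\qquad u_i=(1+\partial)^rv_i.$$
The $u_i$ have disjoint supports in $[\varrho,2\varrho]$. They satisfy $\int u_i=0$, $u_i*\gamma_r=v_i$ and $\|u_i\|^2\asymp\delta^2/\xi\asymp m^{-s}/N$. For $\theta\in\{0,1\}^N$, consider
$$f_\theta(x)=c_1e^{-x}+c_0\sum_{j\ge1}j^{-2}x_j^{-s/2}w(x-x_j+2)+\sum_i\theta_iu_i(x),$$
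where $c_1\in[1/2,1]$ makes the integral equal to one. The middle term places a bump just before each spike.

As $s>1$, we have $\delta\to0$. So $f_\theta\ge0$, and $f_\theta\ge c$ on $[0,2]$. For each fixed $q$,
$$\|\mathcal L^qw(\cdot-x_j+2)\|\le Cx_j^q,\qquad\Big\|\mathcal L^q\sum_i\theta_iu_i\Big\|\le Cm^q\delta\sqrt\varrho.$$
By Lemma 2.1(ii), $f_\theta\in\mathcal F$ when $c_0$ is small.

The bound $f_\theta*f_V\ge b_0f_\theta*\gamma_r$ gives
$$f_\theta*f_V\ge c\varrho^r\ \text{ on }[\varrho,2\varrho],\qquad f_\theta*f_V\ge cj^{-2}x_j^{-s/2}\ \text{ on }[x_j,x_j+3].$$
These disjoint intervals carry the terms of
$$u_i*f_V=b_0v_i+\sum_{j\geq1}b_j(u_i*w_j)(\cdot-x_j).$$
Moving $L$ derivatives from $u_i$ to $w_j$ gives $\|u_i*w_j\|^2\le C\min(1,2^j/\xi)^{2L}\delta^2/\xi$. Moreover, $b_j^2j^2x_j^{s/2}\le2^{-d^*j}$. So, if $\theta$ and $\theta'$ differ in one coordinate,
$$\chi^2(f_{\theta'}*f_V,f_\theta*f_V)\le\frac{Cm^{-s}}N\Big[(\varrho\xi^2)^{-r}+\sum_j2^{-d^*j}\min(1,2^j/\xi)^{2L}\Big]\le\frac{Cm^{-s}}N\big(m^{-r}+\xi^{-d^*}\big).$$
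The right side is at most $Cm^{-s-\bar d}$. Take $m=\lceil n^{1/(s+\bar d)}\rceil$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) yields $\mathcal R_n(0)\ge c\sum_i\|u_i\|^2\ge cm^{-s}$. □

## 4. Comparison of the orders for an arbitrary noise when $s>1$

We now show that, up to an additive constant, the gain from $d^*$ to $d$ is the largest possible. No assumption is made on $P_V$.

**Theorem 4.1.** *Let $s>1$ and $D>0$. For every noise law, every $k\ge0$ and every $l\ge1$,*
$$d_l\le d_k+4(s+1)+4l(1+\lceil s/2\rceil),\tag{13}$$
$$d_0\le\frac{s+2}{s+1}\,d_k+4s+5.\tag{14}$$

In particular, if one order admits a polynomial rate, then all orders do. We have not tried to optimize the additive constants.

**Corollary 4.1.** *Let $s>1$ and $k\ge1$. Then $(s+2)/(s+1)$ is the smallest $\kappa\ge0$ such that $d_0-\kappa d_k$ is bounded above over all noise densities with $d_k<\infty$.*

*Proof.* Combine (14) with Theorem 3.1 for $K=k$, $r=2d$ and $d\to\infty$. □

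*Proof of Theorem 4.1.* We treat $l\ge0$ in one argument. Starting from two densities that are hard to distinguish at order $l$, we construct two that are hard to distinguish at order $k$. Set
$$p_{k,f}=T_kf*P_V,\qquad\Delta_k(f_1,f_2)=\int\frac{(p_{k,f_1}-p_{k,f_2})^2}{p_{k,f_1}+p_{k,f_2}}.$$
The first lemma is a standard reduction to a Hellinger modulus, in the spirit of Le Cam (1986) and Donoho and Liu (1991).

**Lemma 4.1.** (a) *If $d>d_k$, then $\Delta_k(f_1,f_2)\ge c\|f_1-f_2\|^{2(s+d)/s}$ for $f_1,f_2\in\mathcal F$.*

(b) *Let $a\ge s$. Suppose that, for all large $m$, $\Delta_l(f_1,f_2)\ge cm^{-a}$ whenever $f_1,f_2\in\mathcal F$ and $\|f_1-f_2\|\ge m^{-s/2}$. Then $s+d_l\le a+1$.*

The second lemma is the main step. It is a quantitative form of the local division used in Wiener's Tauberian theorem (Wiener (1932)). Put $\Gamma=2s+2l(1+\lceil s/2\rceil)$.

**Lemma 4.2.** *Fix $\eta\in(0,1)$ and an integer $L>\Gamma/\eta$. Let $m$ be large and $M=\lceil m^{1+2\eta}\rceil$. If $f_1,f_2\in\mathcal F$ and $\|f_1-f_2\|\ge m^{-s/2}$, there are real functions $\chi\in S_{LM+3}$ and $\rho,e\in W^s$ such that*
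$$\chi=\rho*T_l(f_1-f_2)+e,\qquad\int\chi=0,$$
$$\|\chi\|\ge cM^{-3/2},\qquad\|\rho\|_{(s)}\le CM^\Gamma,\qquad\|e\|_{(s)}\le CM^\Gamma m^{-\eta L}.$$

The third lemma is where the order $0$ differs from the others.

**Lemma 4.3.** *Let $p\ge2$, with $p<s+1$ if $l=0$. There is $\alpha\in((s+1)/2,s]$ such that, for $f_1,f_2\in\mathcal F$,*
$$\int\big(\omega_\alpha*T_l(f_1+f_2)\big)^p\,\omega_\alpha^{1-p}\le C.$$

We may assume $d_k<\infty$. Fix $d>d_k$, and take $p,\alpha,\eta,L,f_1,f_2$ as in these lemmas.

*Step 1: a pair for the order $k$.* Let $h=\mu(-x)^k\chi^{(k)}/k!$, which belongs to $S_{LM+3+k}$. Choose $\mu>0$ so that $\|h\|=c_0M^{-s/2}$. By (6), $T_kh=\mu\chi$. Hence $\int h=0$, and $\mu\le C\|h\|/\|\chi\|\le CM^{3/2}$. Also $\|h\|_{(s)}\le Cc_0$.

With $\bar h$ from Lemma 2.1(iii), set
$$f_\pm=\bar h\pm h+c_0\omega_\alpha+c_1e^{-x},$$
where $c_1$ makes the integrals equal to one. For $c_0$ small, Lemma 2.1 gives $c_1\ge0$ and $f_\pm\in\mathcal F$. By Lemma 4.1(a),
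$$\Delta_k(f_+,f_-)\ge cM^{-(s+d)}.\tag{15}$$

*Step 2: comparison of the divergences.* Let $\pi=(p_{k,f_+}+p_{k,f_-})/2$ and $g=\mu\chi*P_V$. Then
$$|g|\le\pi,\qquad\Delta_k(f_+,f_-)=2\int g^2/\pi,\qquad\pi\ge c\,\omega_\alpha*P_V,$$
the last by Lemma 2.1(iv). Write $g=g_1+g_2$, and introduce $q$, where
$$g_1=\mu\rho*(p_{l,f_1}-p_{l,f_2}),\qquad g_2=\mu e*P_V,\qquad q=\omega_\alpha*(p_{l,f_1}+p_{l,f_2}).$$
Apply the Cauchy-Schwarz inequality inside the convolution defining $g_1$. As $\alpha\le s$, Lemma 2.1(i) gives
$$\int\frac{g_1^2}q\le\mu^2\Delta_l(f_1,f_2)\int\frac{\rho^2}{\omega_\alpha}\le CM^{2\Gamma+3}\Delta_l(f_1,f_2).$$
Hölder's inequality inside the convolution with $P_V$, together with Lemma 4.3, gives $\int q^p\pi^{1-p}\le C$.

For every $y>0$ we have, pointwise,
$$\frac{g^2}\pi\le4y\,\frac{g_1^2}q+2|g_2|+y^{-p}q^p\pi^{1-p}.$$
Indeed, if $q>y\pi$, the last term exceeds $\pi\ge g^2/\pi$. If $q\le y\pi$, then either $|g|\le2|g_1|$ and the first term suffices, or $|g|\le2|g_2|$ and the second does. Integrating and optimizing in $y$, we obtain
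$$\Delta_k(f_+,f_-)\le C\big[M^{2\Gamma+3}\Delta_l(f_1,f_2)\big]^{p/(p+1)}+CM^{\Gamma+3/2}m^{-\eta L}.\tag{16}$$

*Step 3: conclusion.* Take $L$ so large that the last term of (16) is $o(M^{-(s+d)})$. Then (15) and (16) give
$$\Delta_l(f_1,f_2)\ge cM^{-2\Gamma-3-(s+d)(p+1)/p}.$$
Apply Lemma 4.1(b), then let $\eta\to0$ and $d\to d_k$:
$$s+d_l\le\frac{p+1}p(s+d_k)+2\Gamma+4.$$
For $l\ge1$, letting $p\to\infty$ gives (13). For $l=0$, we have $\Gamma=2s$, and letting $p\to s+1$ gives (14). □

## 5. From logarithmic to polynomial rates when $s\le1$

For $s\le1$, densities of $\mathcal F$ can carry a fixed mass arbitrarily far away. We use this to show that no inequality of the form (14) survives.

Let $\mathbb P(J=j)=p_j=1/(j(j+1))$ for $j\ge1$. Given $J=j$, let $Q$ be uniform on $\{M_j,\dots,2M_j-1\}$. With $W\sim w$ independent of $(J,Q)$, set
$$V=2^JQ+2^{-J}W.\tag{17}$$
This noise has a $C^\infty$ density. To specify the integers $M_j\geq1$, put, for $n\ge3$,
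$$\xi_n=C_w\log^3n,\qquad\Lambda_n=\lceil\exp(2^n\xi_n^2)\rceil,$$
where $C_w\geq 1$ is a large constant depending only on $w$. We require
$$M_{j+1}\ge2M_j,\qquad M_j\ge n2^n\Lambda_n\quad\text{whenever }\log n\le2^j.\tag{18}$$
This is a finite set of conditions for each $j$. The noise does not depend on $s$, $D$ or $k$.

### 5.1. Upper bound under censoring

**Proposition 5.1.** *For the noise (17)-(18), all $s>0$ and all $k\ge1$,*
$$\mathcal R_n(k)\le C\Big(\frac{\log^2n}n\Big)^{s/(s+2k+1)}.$$

Up to the logarithm, this is the bound obtained by Belomestny et al. (2016a) with no additive noise at all. The estimator reduces the observations modulo $2^j$. Since $T_kf$ is monotone, almost no aliasing occurs.

### 5.2. Lower bound without censoring

**Theorem 5.1.** *For the noise (17)-(18) and $0<s\le1$, we have $\mathcal R_n(0)\ge c(\log n)^{-6s}$. Thus $d_0=\infty$, while $d_k\le2k+1$ for all $k\ge1$.*

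*Proof.* Write $\xi=\xi_n$, $\Lambda=\Lambda_n$ and $H=\sum_{i\le\Lambda}1/i$, so that $H\ge2^n\xi^2$. Let $\mu$ be the probability measure with mass $1/(iH)$ at $i2^n$, for $1\le i\le\Lambda$. With $\delta=c_0\xi^{-s}$ and $u(x)=\delta w(x)\cos(\xi x)$, define
$$f_\pm=(1-2\delta)e^{-x}+(\delta w\pm u)+(\delta w\mp u)*\mu.$$
These are densities, and $\|f_+-f_-\|\ge2\|u\|\ge c\delta$. By Lemma 2.1(ii), $\|\delta w\pm u\|_{(s)}\le C\delta\xi^s$ and
$$\|(\delta w\mp u)*\mu\|_{(1)}^2\le C\delta^2\xi^2\sum_{i\le\Lambda}\frac{i2^n}{(iH)^2}\le C\delta^2.$$
As $s\le1$, it follows that $f_\pm\in\mathcal F$ for $c_0$ small.

Let $f_{V,j}$ be the density of $V$ given $J=j$. We bound $\epsilon_j=\|(u-u*\mu)*f_{V,j}\|_1$ in three ranges.

- If $2^j<\log n$, the oscillation is smoothed out. By Plancherel's formula and the decay of $\hat w$,
$$\epsilon_j\le2\|u*w_j\|_1\le C\|u*w_j\|\le C\delta\exp(-c\sqrt{\xi2^{-j}})\le C\delta/n,$$
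for $C_w$ large enough.
- If $2^j\ge\log n$ and $j\le n$, the oscillation is cancelled by its distant copies. A shift by $i2^n$ amounts to shifting $Q$ by an integer at most $2^n\Lambda$. Hence $\epsilon_j\le2\delta\,2^n\Lambda/M_j\le2\delta/n$ by (18).
- The indices $j>n$ have total probability $1/(n+1)$, and $\epsilon_j\le2\delta$.

Therefore $\|(f_+-f_-)*f_V\|_1\le C\delta/n$. The total variation distance between the two laws of the sample is at most $C\delta\to0$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $\mathcal R_n(0)\ge c\delta^2$. □

## 6. Proofs

### 6.1. Proof of Lemma 2.1

(i) For even integers $s$, iterate the formula for $x\varphi_j$ in (4). Interpolation between weighted $\mathbb L^2$ spaces extends the bound to all $s$. For $s>1$, the next three bounds follow from the Cauchy-Schwarz inequality and $|\varphi_j|\le\sqrt2$. The product bound follows from Young's inequality and $(1+i+j)^{s/2}\le C[(1+i)^{s/2}+(1+j)^{s/2}]$.

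(ii) Integration by parts leaves no boundary term, so $a_j(\mathcal Lh)=(2j+1)a_j(h)$. Hölder's inequality gives the first claim. The second follows from $\langle\mathcal Lh,h\rangle=\int x(h'^2+h^2)$.

(iii) For $0<t<1$, the kernel $\sum_jt^j\varphi_j(x)\varphi_j(y)$ is positive, by the Hille-Hardy formula (Szegő (1975), Theorem 5.1). The isometry $\mathcal I:\mathbb L^2\to W^s$ defined by $\mathcal I\varphi_j=(1+j)^{-s/2}\varphi_j$ is a mixture of these kernels, so it preserves positivity. Take $\bar h=\mathcal I|\mathcal I^{-1}h|$.

(iv) Use a smooth dyadic partition of unity. By (ii), the piece of $\omega_\alpha$ at scale $2^i$ has norm at most $C2^{i((s+1)/2-\alpha)}$, which is summable. For the lower bound, restrict the integral (2) to $x\ge2y+1$.

(v) We have $T_kf(y)\le k\int_y^\infty f(x)x^{-1}dx$. Apply (i), with the Cauchy-Schwarz inequality for the first bound and $\|f\|_\infty\le C$ for the second. □

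### 6.2. Proofs of the results of Section 3.2

*Proof of Lemma 3.1.* The $A_j$ are contractions of $\mathbb L^2(\mathbb R^+)$. They preserve $S_{m+k}$, commute with $\partial$, and satisfy $\|(I-A_j)\psi\|\le2^{-j}\|\psi'\|$. By (5), $A_J$ is invertible on $S_{m+k}$, with $\|A_J^{-1}\|\le2$.

Put $N_j=(I-A_j)^{k+1}$ and $Q_j=\sum_{q\le k}(I-A_j)^q$, so that $I-N_j=A_jQ_j$. Since
$$N_{j-1}-N_j=(I-N_j)N_{j-1}-(I-N_{j-1})N_j,$$
telescoping gives
$$I=A_{J_0}Q_{J_0}+\sum_{j=J_0+1}^J\big(A_jQ_jN_{j-1}-A_{j-1}Q_{j-1}N_j\big)+A_JA_J^{-1}N_J.$$
Apply this to $\phi_i$ and group the terms by their first factor. This defines $\psi_{ij}$, with
$$\|\psi_{ij}\|\le C2^{-j(k+1)}\|\phi_i^{(k+1)}\|+C\|\phi_i\|\mathbf 1_{j=J_0}.$$
Now (7) gives (11). □

*Proof of Proposition 3.1.* Let $g=T_kf$. The spikes of index below $j$ lie in $[0,x_j/2]$, those of index above $j$ lie beyond $2x_j$, and $\gamma_r$ decays exponentially. By Lemma 2.1(v), for $0\le y<x_j$,
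$$f_Z(x_j+y)=b_j(g*w_j)(y)+q_j(y),\qquad0\le q_j\le Cx_j^{-(s+1)/2}.\tag{19}$$
Also $g*w_j\le Cx_j^{-(s+1)/2}$ on $[x_j,\infty)$. For $J_0\le j\le J$,
$$b_j^{-1}x_j^{-(s+1)/2}=b^{-1}j^22^{-j(s+2K+2)}\le Cm^{-(s+2K+2)/2}\log^2m.\tag{20}$$

By (19) and (5), the mean of the $j$-th term of $\hat a_i$ differs from $\langle g*w_j,\psi_{ij}\rangle=\langle g,A_j\psi_{ij}\rangle$ by at most $Cb_j^{-1}x_j^{-(s+1)/2}\sqrt m\,\|\psi_{ij}\|$. These scalar products add up to $a_i(f)$, by (6). There are $O(\log m)$ values of $j$, and the right side of (11) is $O(m^{2k+1})$. Thus (20) gives
$$\sum_{i<m}\big(\mathbb E\hat a_i-a_i(f)\big)^2\le Cm^{-(s+2K+2)}m^{2k+2}\log^6m\le Cm^{-s}\log^6m.$$

For the variance, Lemma 2.1(v) gives $g\le C\log m$ on $[1/m,\infty)$ and $\int_0^{1/m}g\le Cm^{-1}\log m$. With (5), this yields $\int\psi^2\,(g*w_j)\le C\|\psi\|^2\log m$ for $\psi\in S_{m+k}$. By (19) and (20), the $j$-th term of $\hat a_i$ has variance at most $C\|\psi_{ij}\|^2\log m/(nb_j)$. Hence
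$$\sum_{i<m}\operatorname{Var}\hat a_i\le\frac{C\log^4m}n\Big[\sum_{j\le J}2^{jd}(m2^{-j})^{2k+2}+m^{d/2+2k+1}\Big]\le\frac{Cm^d\log^4m}n,$$
because $d\ge4k+2$. Finally, $\sum_{i\ge m}a_i^2(f)\le Dm^{-s}$. □

### 6.3. Proofs of the lemmas of Section 4

*Proof of Lemma 4.1.* The squared Hellinger distance $\mathsf H^2=\int(\sqrt{p_{k,f_1}}-\sqrt{p_{k,f_2}})^2$ satisfies $\mathsf H^2\le\Delta_k\le2\mathsf H^2$.

(a) If $n\Delta_k\le1$, the two-point bound gives $\|f_1-f_2\|^2\le C\mathcal R_n(k)\le Cn^{-s/(s+d)}$. Take $n=\lfloor1/\Delta_k\rfloor$, or let $n\to\infty$ if $\Delta_k=0$. The case $\Delta_k>1$ follows from the boundedness of $\mathcal F$.

(b) We use the following theorem (Le Cam (1986), Section 16.4). If two convex sets of densities are at squared Hellinger distance at least $\mathsf H^2$, there is a test between them, based on $n$ observations, whose error probabilities are uniformly at most $2e^{-n\mathsf H^2/2}$.

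Projecting on $S_m$, cover $\mathcal F$ by at most $\exp(Cm\log m)$ balls of radius $\epsilon=(1+\sqrt D)m^{-s/2}$, each meeting $\mathcal F$. Their intersections with $\mathcal F$ are convex, and $f\mapsto p_{l,f}$ is linear. Test every pair of balls whose centres are more than $3\epsilon$ apart. Estimate $f$ by the centre of a ball that wins all its tests, or by $0$ if there is none.

A fixed ball containing $f$ wins all its tests with probability at least $1-\exp(Cm\log m-cnm^{-a})$. In that case the error is at most $4\epsilon$. Taking $m^{a+1}\log m$ equal to a small multiple of $n$ gives $\mathcal R_n(l)\le C(\log n/n)^{s/(a+1)}$. □

The proof of Lemma 4.2 needs two preliminary results. Let $\mathbb T$ be the unit circle with its normalized measure, and let $\tau_t(z)=t^{-1}\sum_{0\le i<t}z^i$. We say that $F$ is $\varepsilon$-flat around $\zeta$ on an arc if $|F(z)-F(\zeta)|\le\varepsilon|F(\zeta)|$ on that arc.

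**Lemma 6.1.** *Fix $\varepsilon\in(0,1)$. Let $u=f_1-f_2$ be as in Lemma 4.2, and set $v=T_lu$, $N=l\lceil s/2\rceil$ and $B=(1-z)^N(1+z)^lG_v$. Then $\|B\|_{(s)}\le C$. Moreover, there is $\zeta\in\mathbb T$ such that $|B(\zeta)|\ge cm^{-s/2-N-l}$ and $B$ is $\varepsilon$-flat around $\zeta$ on $\{z\in\mathbb T:|z-\zeta|\le c/m\}$.*

*Proof.* *Step 1: a flat arc for $A=G_u$.* Write $a_i=a_i(u)$. We have $\sum i^sa_i^2\le4D\le4Dm^s\|u\|^2$. Hölder's inequality gives $\sum ia_i^2\le Cm\|u\|^2$, and the Cauchy-Schwarz inequality gives
$$\|A\|_\infty^2\le Cm\sum_i(1+i/m)^sa_i^2\le Cm\|u\|^2.$$

Let $t=\Theta m$, with $\Theta$ a large integer. In this step and the next, constants do not depend on $\Theta$. Let $\Omega(\zeta)$ be the supremum of $|A(z)-A(\zeta)|$ over $z\in\mathbb T$ with $|z-\zeta|\le1/t$. On this arc, $|\tau_t(z/\zeta)|\ge1/2$. With $\tau_{t,j}=t^{-1}\mathbf 1_{0\le j<t}$, the coefficient of $z^j$ in $\tau_t(z/\zeta)(A(z)-A(\zeta))$ is
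$$c_j(\zeta)=\zeta^{-j}\sum_ia_i\zeta^i(\tau_{t,j-i}-\tau_{t,j}).$$
Hence $\Omega^2\le4(\sum_j|c_j|)^2\le Ct\sum_j(1+j/t)^s|c_j|^2$. Parseval's formula in $\zeta$ gives
$$\int_{\mathbb T}\Omega^2\le C\sum_ia_i^2\min(i/t,1)(2+i/t)^s\le C\|u\|^2/\Theta.$$
The arc $|\zeta-1|\le\sqrt\Theta/t$ contributes at most $C\|u\|^2/\sqrt\Theta$ to $\int_{\mathbb T}|A|^2=\|u\|^2$. So, for $\Theta$ large, some $\zeta_0$ outside this arc satisfies
$$|A(\zeta_0)|^2\ge\tfrac12\|u\|^2+\sqrt\Theta\,\Omega(\zeta_0)^2.$$
Both $A$ and $1-z$ are then $\Theta^{-1/4}$-flat around $\zeta_0$ on $I=\{z\in\mathbb T:|z-\zeta_0|\le1/t\}$. This proves the lemma for $l=0$.

*Step 2: a flat arc for $B$ when $l\ge1$.* We have $\hat v(\lambda)=\mathbb E\,\hat u(\lambda U)$ with $U\sim\beta(1,l)$, hence $(\lambda^l\hat v)^{(l)}=l!\,\hat u$. Use (8) and the operator identity $[(1-z)^2\partial_z]^l=(1-z)^{l+1}\partial_z^l(1-z)^{l-1}$. For $F=(1+z)^lG_v$, this gives
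$$(1-z)^lF^{(l)}=2^ll!\,A.\tag{21}$$
So $F$ is of class $C^l$ up to the arc $I$. The derivative $F^{(l)}$ is $C\Theta^{-1/4}$-flat around $\zeta_0$ on $I$, and $|F^{(l)}(\zeta_0)|\ge\|u\|/2$.

Let $\Pi$ be the Taylor polynomial of degree $l$ of $F$ at $\zeta_0$, and let
$$S=\max_{i\le l}t^{-i}|F^{(i)}(\zeta_0)|\ge t^{-l}\|u\|/2.$$
Integration along $I$ gives $|F-\Pi|\le C\Theta^{-1/4}S$ and $|F'|\le CtS$ on $I$. Take $l+1$ equally spaced points in the middle half of $I$. By Lagrange interpolation in the variable $t(z-\zeta_0)$, one of them, $\zeta$, satisfies $|\Pi(\zeta)|\ge cS$.

For $\Theta$ large, $|F(\zeta)|\ge cS/2$. Hence $F$ is $\varepsilon/3$-flat around $\zeta$ within distance $c'\varepsilon/t$. For $\Theta$ large, the factor $(1-z)^N$ is also $\varepsilon/3$-flat there, and its modulus is at least $t^{-N}$. This proves the claims about $\zeta$.

*Step 3: the norm of $B$.* Let $B_i=(1-z)^iF$. For $i\ge l$, Leibniz's formula and (21) give
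$$B_i^{(l)}=2^ll!\,(1-z)^{i-l}A-\sum_{q=1}^l\binom lq\frac{i!}{(i-q)!}B_{i-q}^{(l-q)}.$$
One differentiation lowers the index of the norm $\|\cdot\|_{(\sigma)}$ by two, for every real $\sigma$. Hence a bound on $\|B_{i-l}\|_{(\sigma)}$, with $\sigma\ge0$, gives a bound on $B_i$ at the index $\min(s+2l,\sigma+2)$. Since $\|B_0\|_{(0)}\le2^l\|v\|\le C$, we reach $\|B_N\|_{(s)}\le C$ after $\lceil s/2\rceil$ steps. □

The next result is a classical Moser-type composition estimate. We include a short proof.

**Lemma 6.2.** *If the power series $\nu$ satisfies $|\nu|\le1/4$ on $\mathbb T$, then $\|(1-\nu)^{-1}\|_{(s)}\le C(1+\|\nu\|_{(s)})$.*

*Proof.* Let $E_j(\nu)$ be the $\mathbb L^2(\mathbb T)$ distance from $\nu$ to the polynomials of degree at most $j$. Then
$$\|\nu\|_{(s)}^2\asymp\|\nu\|_{(0)}^2+\sum_{j\ge0}(1+j)^{s-1}E_j(\nu)^2.$$
The de la Vallée Poussin mean $\nu_j$ has degree at most $2j+1$, and satisfies $|\nu_j|\le3/4$ and $\|\nu-\nu_j\|_{(0)}\le E_j(\nu)$. Comparing $\nu^i$ with $\nu_j^i$ gives $E_{i(2j+1)}(\nu^i)\le i(3/4)^{i-1}E_j(\nu)$. Therefore $\|\nu^i\|_{(s)}\le Ci^{1+s/2}(3/4)^i\|\nu\|_{(s)}$. Sum over $i$. □

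*Proof of Lemma 4.2.* Apply Lemma 6.1 with $\varepsilon=2^{-L-2}$. Let $t=\lceil m^{1+\eta}\rceil$ and
$$\sigma(z)=1-\big(1-\tau_t(z/\zeta)^L\big)^L,\qquad P(z)=\tau_M(z/\zeta)^L,\qquad\nu=\sigma\,\big(1-B/B(\zeta)\big).$$
On $\mathbb T$, we have $|\sigma(z)|\le2^L\min\{1,2/(t|z-\zeta|)\}^L$. On the flat arc, this gives $|\nu|\le1/4$. Outside it, $|\nu|\le Cm^{-\eta L+s/2+N+l}\le1/4$ for $m$ large.

Define complex-valued functions by
$$G_\chi=(1-z^2)P,\qquad G_\rho=\frac{\sqrt2\,(1-z)^N(1+z)^{l+1}P\sigma}{B(\zeta)(1-\nu)},\qquad G_e=\frac{(1-z^2)P(1-\sigma)}{1-\nu}.$$
As $1-\nu=(1-\sigma)+\sigma B/B(\zeta)$, formula (8) gives $\chi=\rho*v+e$. Also $G_\chi(-1)=0$, so $\int\chi=0$.

The polynomials $\sigma$ and $P\sigma$ have degree $O(M)$ and coefficients bounded in $\ell^1$. Their norms $\|\cdot\|_{(s)}$ are therefore $O(M^{s/2})$. Lemmas 2.1(i), 6.1 and 6.2 give
$$\|(1-\nu)^{-1}\|_{(s)}\le CM^{s+N+l},\qquad\|\rho\|_{(s)}\le CM^{2(s+N+l)}=CM^\Gamma.$$

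The coefficients of $\tau_M(z)(1-z^i)$ have $\ell^1$ norm at most $2i/M$, and $\tau_t^L$ is a convex combination of the $z^i$ with $i\le Lt$. Hence the coefficients of
$$P(1-\sigma)=[\tau_M(1-\tau_t^L)]^L(z/\zeta)$$
have $\ell^1$ norm at most $(2Lt/M)^L\le Cm^{-\eta L}$. This polynomial has degree $O(M)$, and the bound on $e$ follows.

Finally, $P(\zeta)=1$, so some coefficient of $P$ has modulus at least $1/(LM)$. Each coefficient of $P$ is a sum of at most $LM$ coefficients of $G_\chi$. Hence $\|\chi\|\ge(LM)^{-3/2}$. Since $v$ is real, we may replace $(\chi,\rho,e)$ by their real parts or by their imaginary parts, whichever makes $\|\chi\|$ larger. □

*Proof of Lemma 4.3.* Let $g=T_l(f_1+f_2)$. Splitting the convolution at $x/2$ gives
$$\omega_\alpha*g(x)\le2\omega_\alpha(x/2)+\int_{x/2}^xg(y)\,\omega_\alpha(x-y)\,dy.$$
The first term contributes at most $C\int\omega_\alpha<\infty$ to the integral in the lemma.

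If $l\ge1$, the second term is at most $C(1+x)^{-(s+1)/2}$, by Lemma 2.1(v) and the bound $\omega_\alpha*g\le2$. Its contribution is finite when $p(s+1)/2-\alpha(p-1)>1$. As $s>1$, this holds for $\alpha$ close to $(s+1)/2$.

If $l=0$, the second term is at most $C(1+x)^{-s/2}(\omega_\alpha*\tilde g)(x)$, where $\tilde g=(1+x)^{s/2}g$ is bounded in $\mathbb L^2$. By Young's inequality, $\omega_\alpha*\tilde g$ is bounded in $\mathbb L^p$ for $p\ge2$. So it suffices that $\alpha(p-1)\le ps/2$. Since $p<s+1$, this holds for $\alpha$ close to $(s+1)/2$. □

### 6.4. Proof of Proposition 5.1

Let $j=\lceil2\log_2n\rceil$, $I_j=[2^jM_j,2^{j+1}M_j)$ and $g=T_kf$. Define
$$\hat f_m=\sum_{i<m}\hat a_i\varphi_i,\qquad\hat a_i=\frac1{np_j}\sum_{t=1}^n\phi_i(Z_t\bmod2^j)\,\mathbf 1_{Z_t\in I_j}.$$
Given $V=v$, the sub-density of $Z\bmod2^j$ on the event $\{Z\in I_j\}$ is
$$\sum_{q=M_j}^{2M_j-1}g(2^jq+y-v),\qquad0\le y<2^j.$$
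If $J>j$, all the terms vanish. If $J=j$, the terms $q<Q$ vanish and the term $q=Q$ equals $g(y-2^{-j}W)$.

All remaining terms, including those for $J<j$, have arguments at least $2^{j-1}$ and spaced by $2^j$. As $g$ is nonincreasing, $g(x)\le2^{1-j}\int_{x-2^{j-1}}^xg$. These terms therefore sum to at most $2^{1-j}$. The unconditional sub-density is thus
$$p_j(g*w_j)(y)+\tilde q(y),\qquad0\le\tilde q\le2^{1-j}.$$
Also $g*w_j\le2^{1-j}$ on $[2^j,\infty)$. By (5), (6) and (7),
$$|\mathbb E\hat a_i-a_i(f)|\le2^{-j}\|\phi_i'\|_\infty+2^{2-j}p_j^{-1}\|\phi_i\|_1\le Cn^{-2}m^{k+3/2}\log^2n,$$
$$\operatorname{Var}\hat a_i\le\frac{p_j\|\phi_i\|_\infty^2+2^{1-j}\|\phi_i\|^2}{np_j^2}\le\frac{Cm^{2k}\log^2n}n.$$
Take $m=\lceil(n/\log^2n)^{1/(s+2k+1)}\rceil$. Then $m^{2k+4}\le Cn^2$, so the squared biases sum to $O(1/n)$. The risk is at most $C(m^{-s}+m^{2k+1}\log^2n/n)$, which is the announced bound. □
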